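# Two-Timescale Reinforcement Learning with Function Approximation: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper *Convergent Reinforcement Learning with Function Approximation: A Bilevel Optimization Perspective* asserts that two-timescale Q-learning and actor-critic converge under nonlinear function approximation. We show that both theorems are false as stated. For Q-learning, a two-state problem with one parameter satisfies every hypothesis, yet from every initialization the iterates almost surely fail to converge. We then add an attraction condition that the original argument leaves unchecked, and recover all the conclusions of both theorems by one short, self-contained proof. The condition is necessary and sufficient for convergence to a point that is asymptotically stable on both timescales.

## 1 Introduction

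Many reinforcement learning algorithms update two parameters at different speeds. In Q-learning, a value function is fitted to a slowly moving target network. In actor-critic, a critic follows a slowly moving policy. The paper named in the abstract, cited below as [CRL], treats both as bilevel optimization. Its main results, Theorems 4.2 and 4.4, assert that bounded iterates converge under smoothness and local stability assumptions.

Our aim was a simpler proof of these results. **No proof at the stated strength exists, because the statements are false.** The original argument has a gap on each timescale.

- On the faster timescale, it applies a theorem that requires a unique globally asymptotically stable equilibrium (Theorem D.2 of [CRL]). Its assumptions are only local.
- On the slower timescale, it quotes the Kushner–Clark lemma (Theorem E.2 of [CRL]) without the hypothesis that the iterates return infinitely often to a compact subset of the domain of attraction.

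We make three contributions. First, we give a counterexample to each theorem. Second, we prove two statements that do follow from the original assumptions. Third, we prove the full conclusions under an added attraction condition. This last proof uses martingale convergence, the Arzelà–Ascoli theorem, and one brief lemma applied twice. It needs no Grönwall estimate, implicit function theorem, reflection process, Lyapunov function or chain recurrence, and it quotes no theorem of stochastic approximation.

**Related Work.** The corrected theorem is a variant of the two-timescale theorem of Borkar (1997; 2008), which assumes global stability and a Lipschitz equilibrium map. The closest local version is Theorem 2.7 in the arXiv text of Karmakar & Bhatnagar (2018). It allows Markov noise, but assumes a Lipschitz equilibrium map and a jointly smooth Lyapunov function. Ramaswamy & Bhatnagar (2015) and Borkar (2024) treat more general limiting behavior through differential inclusions.

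The method behind our positive result is classical, and what we offer is a shorter route. Passing to limits of interpolated iterates is the method of Kushner & Clark (1978). Exploiting invariance of the limit set follows Benaïm (1999). Describing a constrained flow by an inequality for squared distances comes from monotone operator theory (Brezis, 1973).

For target networks, Zhang et al. (2021), Fellows et al. (2023) and Asadi et al. (2023) prove convergence under contraction or conditioning hypotheses. Chen et al. (2022) show that a target network alone does not prevent divergence of linear Q-learning. A counterexample to [CRL] must also have bounded values and bounded iterates, and we know of no earlier one. Our first example is modeled on the oscillator of van der Pol (1926), and our second is a bounded version of the spiral of Tsitsiklis & Van Roy (1997). Avoidance of unstable points is a classical phenomenon (Pemantle, 1990); we prove the instance we need directly.

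## 2 Notation and Background

Consider a Markov decision process with bounded reward $R$ and discount factor $\gamma\in(0,1)$. Its Bellman optimality operator is
$$(\mathcal T^*Q)(s,a)=R(s,a)+\gamma\,\mathbb E\big[\max_{a'}Q(s',a')\mid s,a\big].$$

Let $\mathcal X$ be the closed Euclidean ball of radius $R_{\mathcal X}$ about the origin, and let $\Pi$ be the projection onto it. The normal cone at $\omega\in\mathcal X$ is
$$N(\omega)=\{v:\langle v,y-\omega\rangle\le0\text{ for all }y\in\mathcal X\}.$$
It equals $\{0\}$ in the interior and $\{\lambda\omega:\lambda\ge0\}$ on the boundary.

A *solution* of a differential equation or inclusion is a locally Lipschitz curve on $[0,\infty)$ that satisfies it almost everywhere. An *equilibrium* is a constant solution. It is *stable* if for each $\varepsilon>0$ there is $\delta>0$ such that solutions starting within $\delta$ of it stay within $\varepsilon$ of it. It is *asymptotically stable* if, in addition, all solutions starting near it converge to it.

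## 3 Reinforcement Learning as a Two-Timescale Recursion

Both algorithms of [CRL] have the form
$$\theta_{t+1}=\theta_t+\beta_tG_t,\qquad \omega_{t+1}=\Pi(\omega_t+\alpha_tH_t),\qquad \omega_0\in\mathcal X.\tag{3.1}$$
Write $z_t=(\theta_t,\omega_t)$, and let $\mathcal F_t$ be generated by the samples drawn before time $t$.

**Assumption 3.1.** The stepsizes are deterministic and positive, with $\sum\alpha_t=\sum\beta_t=\infty$, $\sum(\alpha_t^2+\beta_t^2)<\infty$ and $\alpha_t/\beta_t\to0$.

**Assumption 3.2.** There are continuous maps $g,h$ with $\mathbb E[G_t\mid\mathcal F_t]=g(z_t)$ and $\mathbb E[H_t\mid\mathcal F_t]=h(z_t)$. The errors $G_t-g(z_t)$ and $H_t-h(z_t)$ are bounded by a constant.

The first is the stepsize assumption of [CRL]. We check the second for each algorithm.

### 3.1 Value Function Estimation

Q-learning draws independent samples $(s_t,a_t)\sim\rho$ with successors $s_t'$, and uses
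$$G_t=\big[R(s_t,a_t)+\gamma\max_aQ_{\omega_t}(s_t',a)-Q_{\theta_t}(s_t,a_t)\big]\nabla_\theta Q_{\theta_t}(s_t,a_t),\qquad H_t=\theta_t-\omega_t.$$
With $L(\theta,\omega)=\|Q_\theta-\mathcal T^*Q_\omega\|_\rho^2$, we have $g=-\frac12\nabla_\theta L$ and $h=\theta-\omega$. The hypotheses of [CRL] are:

- **(Q1)** $Q_\theta$ and $\nabla_\theta Q_\theta$ are bounded, and $\nabla_\theta Q_\theta$ is Lipschitz in $\theta$, uniformly in $(s,a)$.
- **(Q2)** For each $\omega\in\mathcal X$, every local minimizer of $L(\cdot,\omega)$ has a positive definite Hessian.

Under (Q1), $G_t$ is bounded, and $L$ and $g$ are bounded and Lipschitz. Hence Assumption 3.2 holds.

**Claim Q** (Theorem 4.2 of [CRL]). *Assume 3.1, (Q1), (Q2) and $\sup_t\|\theta_t\|<\infty$. Then almost surely $z_t\to(\theta^*,\omega^*)$, where $\theta^*$ locally minimizes $L(\cdot,\omega^*)$. If $\omega^*$ is interior to $\mathcal X$, then $\theta^*=\omega^*$. Otherwise $\theta^*=\lambda\omega^*$ for some $\lambda\ge1$.*

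The printed statement has $\|\omega^*\|\le R_{\mathcal X}$ in the first alternative. We use the weaker reading above, as its proof does.

### 3.2 The Actor-Critic Algorithm

Here $s_t$ is drawn from the discounted occupancy measure of $\pi_{\omega_t}$, and $a_t\sim\pi_{\omega_t}(\cdot\mid s_t)$. With $\delta_t=R(s_t,a_t)+\gamma V_{\theta_t}(s_t')-V_{\theta_t}(s_t)$, the updates use
$$G_t=\delta_t\nabla_\theta V_{\theta_t}(s_t),\qquad H_t=\delta_t\nabla_\omega\log\pi_{\omega_t}(a_t\mid s_t).$$
In [CRL], the ball is called $\Omega$ and $h$ is written $\nabla_\omega F$. The hypotheses are:

- **(A1)** $V_\theta$, $\nabla_\theta V_\theta$ and the score $\nabla_\omega\log\pi_\omega$ are bounded, and $\nabla_\theta V_\theta$ is Lipschitz.
- **(A2)** The equation $\dot\theta=g(\theta,\omega)$ has an asymptotically stable equilibrium $\vartheta(\omega)$, locally Lipschitz in $\omega$.

We take the score to be continuous in $\omega$. This is implicit in [CRL], whose Kushner–Clark lemma requires continuous $h$.

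If the score is bounded by $\pi_{\max}$, then $\pi_\omega(\cdot\mid s)$ is $\pi_{\max}$-Lipschitz in total variation. By coupling, the law of the $k$th state-action pair is $(k+1)\pi_{\max}$-Lipschitz. Summing with weights $(1-\gamma)\gamma^k$ shows that the sampling law is Lipschitz in total variation. The integrands defining $g$ and $h$ are bounded and continuous in $(\theta,\omega)$, so Assumption 3.2 holds.

**Claim A** (Theorem 4.4 of [CRL]). *Assume 3.1, (A1), (A2) and $\sup_t\|\theta_t\|<\infty$. Then almost surely $z_t\to z^*=(\vartheta(\omega^*),\omega^*)$, where $\vartheta(\omega^*)$ is asymptotically stable for $\dot\theta=g(\theta,\omega^*)$. If $\omega^*$ is interior to $\mathcal X$, then $h(z^*)=0$. Otherwise $h(z^*)=\lambda\omega^*$ for some $\lambda\ge0$.*

## 4 Main Results

Both claims are refuted in §5. We first state what holds without further hypotheses.

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, the following hold almost surely on the event $\sup_t\|\theta_t\|<\infty$.*

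*(i) If $z_t$ converges to $z^*=(\theta^*,\omega^*)$, then*
$$g(z^*)=0,\qquad h(z^*)\in N(\omega^*).\tag{4.1}$$

*(ii) For Q-learning under (Q1),*
$$\sum_{t<T}\beta_t\|\nabla_\theta L(z_t)\|^2=O\Big(1+\sum_{t<T}\alpha_t\Big)=o\Big(\sum_{t<T}\beta_t\Big).$$

The inclusion in (4.1) is exactly the pair of interior and boundary alternatives in each claim.

For convergence, fix any map $\vartheta:\mathcal X\to\mathbb R^d$, not necessarily continuous. The faster and slower systems are
$$\dot\theta=g(\theta,\omega)\quad(\omega\text{ fixed}),\tag{4.2}$$
$$\dot\omega\in h(\vartheta(\omega),\omega)-N(\omega).\tag{4.3}$$

**Condition 4.2** (Attraction). Every cluster point $(\theta,\omega)$ of $(z_t)$ has the following two properties.

- **(F)** $\vartheta(\omega)$ is an asymptotically stable equilibrium of (4.2), and every solution starting at $\theta$ converges to it.
- **(S)** Every solution of (4.3) starting at $\omega$ converges to an asymptotically stable equilibrium of (4.3).

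**Theorem 4.3** (Corrected theorem). *Under Assumptions 3.1 and 3.2, almost surely on the event $\sup_t\|\theta_t\|<\infty$, the following are equivalent.*

*(a) Condition 4.2 holds.*

*(b) $z_t\to(\vartheta(\omega^*),\omega^*)$, where $\omega^*$ is an asymptotically stable equilibrium of (4.3) and $\vartheta(\omega^*)$ is one of (4.2) at $\omega=\omega^*$.*

*When they hold, so do all the conclusions of Claim Q for Q-learning and of Claim A for actor-critic.*

Neither (Q2) nor the Lipschitz part of (A2) is needed. Condition 4.2 is automatic under the usual hypothesis that each system has a globally asymptotically stable equilibrium. Since it concerns only cluster points, it also allows losses with many local minima.

For example, in Q-learning (S) holds whenever $\vartheta$ is a Euclidean contraction with constant $\kappa<1$. The fixed point $\omega^*$ of $\Pi\circ\vartheta$ satisfies $\vartheta(\omega^*)-\omega^*\in N(\omega^*)$. The inequalities defining $N(\omega)$ and $N(\omega^*)$ then give $\langle\dot\omega,\omega-\omega^*\rangle\le-(1-\kappa)\|\omega-\omega^*\|^2$ along (4.3).

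## 5 Counterexamples

Both examples have a single action, which we omit from the notation. They work for every $\gamma\in(0,1)$ and all stepsizes satisfying Assumption 3.1.

**Online Q-learning.** The states are $s=\pm1$, the transition is $s'=-s$, and $\rho$ is the uniform stationary distribution. The reward is the constant $r=\frac12+\frac\gamma4$. For $\theta\in\mathbb R$, put
$$Q_\theta(s)=\sigma(\theta)^2+s\,\sigma(\theta),\qquad \sigma(\theta)=M\tanh(\theta/M),\qquad M=\frac6{1-\gamma}.$$
The radius is taken sufficiently large in [CRL], and we allow any $R_{\mathcal X}\ge M$.

**Theorem 5.1.** *This example satisfies (Q1) and (Q2), and its iterates are bounded on every sample path. No point has the properties that Claim Q requires of the limit. Moreover, from every initialization, $\theta_t$ almost surely fails to converge.*

Since $Q_\theta(1)-Q_\theta(-1)=2\sigma(\theta)$, the value functions also fail to converge.

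**Two-timescale actor-critic.** The states are the four vectors $\pm e_1,\pm e_2\in\mathbb R^2$. The transition is $s'=Js$, where $J$ is rotation by a right angle. The initial distribution is uniform and the rewards are zero. Choose a smooth positive function $m$ with $m(x)=1$ for $x\le\frac12$ and $m(x)=x$ for $x\ge1$. For $\theta\in\mathbb R^2$, put
$$V_\theta(s)=\langle\theta,s\rangle/m(\|\theta\|).$$

**Theorem 5.2.** *This example satisfies (A1) and (A2). If $\|\theta_0\|\ge1$, then $\theta_t$ is bounded and almost surely fails to converge.*

## 6 Conclusion

The assumptions of [CRL] determine the equations that a limit must satisfy, but they do not ensure that a limit exists. Once attraction is assumed, one compactness argument on each timescale gives all the asserted conclusions. Verifying attraction for a given function class remains a separate problem.

## References

- [CRL] *Convergent Reinforcement Learning with Function Approximation: A Bilevel Optimization Perspective.* Manuscript.
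- K. Asadi et al. (2023). TD convergence: An optimization perspective. arXiv:2306.17750.
- M. Benaïm (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1–68.
- V. S. Borkar (1997). Stochastic approximation with two time scales. *Systems & Control Letters* 29, 291–294.
- V. S. Borkar (2008). *Stochastic Approximation: A Dynamical Systems Viewpoint.* Cambridge University Press.
- V. S. Borkar (2024). Stochastic approximation with two time scales: The general case. arXiv:2412.19872.
- H. Brezis (1973). *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland.
- Z. Chen, J. P. Clarke and S. T. Maguluri (2022). Target network and truncation overcome the deadly triad in Q-learning. arXiv:2203.02628.
- M. Fellows, M. Smith and S. Whiteson (2023). Why target networks stabilise temporal difference methods. arXiv:2302.12537.
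- P. Karmakar and S. Bhatnagar (2018). Two time-scale stochastic approximation with controlled Markov noise and off-policy temporal-difference learning. *Mathematics of Operations Research* 43, 130–151. arXiv:1503.09105.
- H. J. Kushner and D. S. Clark (1978). *Stochastic Approximation Methods for Constrained and Unconstrained Systems.* Springer.
- R. Pemantle (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability* 18, 698–712.
- A. Ramaswamy and S. Bhatnagar (2015). Stochastic recursive inclusion in two timescales with an application to the Lagrangian dual problem. arXiv:1502.01956.
- J. N. Tsitsiklis and B. Van Roy (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control* 42, 674–690.
- B. van der Pol (1926). On "relaxation-oscillations". *Philosophical Magazine* 2, 978–992.
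- S. Zhang, H. Yao and S. Whiteson (2021). Breaking the deadly triad with a target network. arXiv:2101.08862.

## A Proofs of the Main Results

The partial sums of the series
$$\sum\beta_t\big(G_t-g(z_t)\big),\qquad\sum\alpha_t\big(H_t-h(z_t)\big),\qquad\sum\alpha_t\langle H_t-h(z_t),\omega_t\rangle\tag{A.1}$$
are $L^2$-bounded martingales, so the series converge almost surely. Fix a path on which they converge and $\theta_t$ is bounded. On this path $G_t$ and $H_t$ are bounded, and $\|\omega_{t+1}-\omega_t\|\le\alpha_t\|H_t\|$. Let $\Lambda$ be the compact set of cluster points of $(z_t)$.

### A.1 Two Lemmas

Let $(x_t,\eta_t)$ stand for either $(z_t,\beta_t)$, the *fast* case, or $(\omega_t,\alpha_t)$, the *slow* case. Place $x_t$ at time $c_t=\sum_{k<t}\eta_k$, interpolate linearly, and extend by $x_0$ to negative times. The resulting curve $\bar x$ is bounded and Lipschitz.

A *limit curve* is a locally uniform limit on $\mathbb R$ of shifts $\bar x(b_n+\cdot)$ with $b_n\to\infty$. By Arzelà–Ascoli, the limit curves form a compact, shift-invariant family, and each cluster point of $(x_t)$ is the value at time $0$ of one of them. Conversely, all their values are cluster points, since $x_{t+1}-x_t\to0$.

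**Lemma A.1.** *(i) Along a fast limit curve, $\omega$ is constant and $\theta$ solves (4.2). (ii) If $\theta=\vartheta(\omega)$ for all $(\theta,\omega)\in\Lambda$, then every slow limit curve solves (4.3).*

*Proof.* Let $\bar x(b_n+\cdot)\to x(\cdot)$. Let $t_n(\tau)$ be the index $t$ with $c_t\le b_n+\tau<c_{t+1}$, so that $x_{t_n(\tau)}\to x(\tau)$. Fix $p<q$, and let $W_n$ be the set of indices $t_n(p)\le t<t_n(q)$.

The sum over $W_n$ of the terms of a convergent series tends to zero. Also, if $f_t$ is bounded and $f_{t_n(\tau)}\to f(\tau)$ for each $\tau$, then dominated convergence gives
$$\sum_{t\in W_n}\eta_tf_t=\int_p^qf_{t_n(\tau)}\,d\tau+o(1)\longrightarrow\int_p^qf(\tau)\,d\tau.\tag{A.2}$$

(i) Sum the increments in (3.1) over $W_n$. Those of $\omega_t$ are $o(\beta_t)$, so $\omega(q)=\omega(p)$. By (A.1) and (A.2), those of $\theta_t$ give $\theta(q)-\theta(p)=\int_p^qg(\theta(\tau),\omega)\,d\tau$.

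(ii) For each $\tau$, the bounded sequence $z_{t_n(\tau)}$ has only one possible cluster point, namely $(\vartheta(\omega(\tau)),\omega(\tau))$. Hence
$$h(z_{t_n(\tau)})\to f(\tau):=h\big(\vartheta(\omega(\tau)),\omega(\tau)\big).$$
The function $f$ is continuous, because $\vartheta$ has the compact graph $\Lambda$ over the cluster set of $(\omega_t)$ and is therefore continuous on that set.

For $y\in\mathcal X$, nonexpansiveness of $\Pi$ gives
$$\|\omega_{t+1}-y\|^2-\|\omega_t-y\|^2\le2\alpha_t\langle H_t,\omega_t-y\rangle+\alpha_t^2\|H_t\|^2.$$
Summing over $W_n$ and using (A.1) and (A.2), we obtain
$$\|\omega(q)-y\|^2-\|\omega(p)-y\|^2\le2\int_p^q\langle f(\tau),\omega(\tau)-y\rangle\,d\tau.$$
The Lipschitz curve $\omega(\cdot)$ is differentiable at almost every $p$. At such a point, divide by $q-p$ and let $q\downarrow p$. This gives $\langle f-\dot\omega,y-\omega\rangle\le0$ for all $y\in\mathcal X$, which is (4.3). ∎

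**Lemma A.2.** *Let $\Gamma$ be a compact, shift-invariant family of curves on $\mathbb R$ that solve a given autonomous system. If each converges to a stable equilibrium as $\tau\to\infty$, then each is constant.*

*Proof.* Let $x\in\Gamma$. Along some sequence $n_k\to\infty$, the shifts $x(\cdot-n_k)$ converge to some $y\in\Gamma$. Let $e$ be the limit of $y$. Given $\varepsilon>0$, take $\delta$ from the stability of $e$, and choose $T$ with $\|y(T)-e\|<\delta$. For large $k$ we have $\|x(T-n_k)-e\|<\delta$, so $x$ stays within $\varepsilon$ of $e$ on $[T-n_k,\infty)$. Letting $k\to\infty$ and then $\varepsilon\to0$ gives $x\equiv e$. ∎

### A.2 Proof of Theorem 4.1

(i) If $z_t\to z^*$, all limit curves are constant. Lemma A.1 with $\vartheta\equiv\theta^*$ gives (4.1).

(ii) Since $L$ and $\nabla_\theta L=-2g$ are Lipschitz,
$$L(z_{t+1})\le L(z_t)-2\beta_t\|g(z_t)\|^2-2\beta_t\langle g(z_t),G_t-g(z_t)\rangle+O(\beta_t^2+\alpha_t).$$
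Because $g$ is bounded, the inner-product terms are the increments of an $L^2$-bounded martingale, and their sum converges almost surely. Sum over $t<T$ and use $L\ge0$ and Assumption 3.1. ∎

### A.3 Proof of Theorem 4.3

If (b) holds, the limit is the only cluster point. A solution starting at a stable equilibrium is constant, so (a) follows. Now assume (a).

**Step 1. Faster timescale.** Let $(\theta,\omega)\in\Lambda$. The fast limit curves with second coordinate $\omega$ form a compact, shift-invariant family. They take values in $\Lambda$, so by Lemma A.1(i) and (F), their first coordinates solve (4.2) and converge to $\vartheta(\omega)$. By Lemma A.2 they are constant. One of them passes through $(\theta,\omega)$, so $\theta=\vartheta(\omega)$.

**Step 2. Slower timescale.** By Step 1 and Lemma A.1(ii), the slow limit curves solve (4.3). By (S) and Lemma A.2 they are constant. Thus every cluster point of $(\omega_t)$ is an asymptotically stable equilibrium, and so is isolated from the others. The cluster set of a bounded sequence whose increments tend to zero is connected. It is therefore a single point $\omega^*$, and Step 1 gives $z_t\to(\vartheta(\omega^*),\omega^*)$. This proves (b).

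The interior and boundary alternatives of both claims follow from (4.1). For Q-learning, $L(\cdot,\omega^*)$ is nonincreasing along (4.2), and solutions from all $\theta$ near $\theta^*=\vartheta(\omega^*)$ converge to $\theta^*$. Hence $L(\theta,\omega^*)\ge L(\theta^*,\omega^*)$ for those $\theta$, so $\theta^*$ is a local minimizer. ∎

## B Proofs for the Counterexamples

### B.1 Proof of Theorem 5.1

Write $u=\sigma(\theta)$ and $v=\sigma(\omega)$. When state $s$ is sampled, the update direction is
$$G^s(\theta,\omega)=-\Delta_s\,(2u+s)\,\sigma'(\theta),\qquad \Delta_s=(u^2-r-\gamma v^2)+s(u+\gamma v).$$
Averaging $\Delta_s^2$ over $s$ gives $L=(u^2-r-\gamma v^2)^2+(u+\gamma v)^2$. Therefore
$$\partial_\theta L=2\sigma'(\theta)\,\psi(u,v),\qquad \psi(u,v)=2u^3-\gamma\big(\tfrac12+2v^2\big)u+\gamma v.$$

**Step 1. The hypotheses.** (Q1) holds because $\sigma$, $\sigma'$ and $\sigma''$ are bounded. Since $\sigma'>0$, a local minimizer of $L(\cdot,\omega)$ corresponds to a root where the cubic $\psi(\cdot,v)$ changes sign from negative to positive. This cubic has no quadratic term and a nonzero linear term, so it has no triple root. The root is therefore simple, and $\partial_\theta^2L=2(\sigma')^2\,\partial_u\psi>0$ there. This is (Q2).

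**Step 2. Boundedness.** Let $|\theta|\ge R_{\mathcal X}$ and $\omega\in\mathcal X$. Then $|v|\le|u|$ and $|u|\ge M\tanh1\ge3/(1-\gamma)$. Consequently
$$\Delta_s\ge(1-\gamma)u^2-1-2|u|\ge|u|-1>0,$$
and $2u+s$ has the sign of $\theta$. Thus
$$\theta\,G^s(\theta,\omega)<0\qquad\text{for }|\theta|\ge R_{\mathcal X},\ \omega\in\mathcal X,\ s=\pm1.\tag{B.1}$$
All increments of $\theta_t$ are bounded by a constant $B$. Induction gives $|\theta_t|\le\max\{|\theta_0|,R_{\mathcal X}+B\}$.

**Step 3. No admissible limit.** Suppose $(\theta^*,\omega^*)$ satisfies (4.1). If $|\omega^*|=R_{\mathcal X}$, then $|\theta^*|\ge R_{\mathcal X}$, and (B.1) contradicts $g=0$. So $\omega^*$ is interior, $\theta^*=\omega^*$, and
$$0=\psi(u,u)=u\big(2(1-\gamma)u^2+\gamma/2\big).$$
The origin is thus the only solution of (4.1). But $\partial_\theta^2L(0,0)=-\gamma$, so $\theta^*=0$ is a strict local *maximizer* of $L(\cdot,0)$. Any limit described in Claim Q would be a local minimizer satisfying (4.1). This already refutes the claim.

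**Step 4. Nonconvergence.** By Theorem 4.1(i) and Step 3, almost surely the only possible limit of $z_t$ is the origin. We show that this limit has probability zero.

Define the norm $\nu(x,y)=\max\{|x-2y|,|y|\}$. For both states, direct differentiation gives
$$G^s(0,0)=rs,\qquad \nabla G^s(0,0)=\tfrac\gamma2\,(1,-2).$$
Choose a ball $U\subset\mathcal X\times\mathcal X$ about the origin so small that $G^{+1}\ne G^{-1}$ throughout $U$, and so that for $z,\tilde z\in U$ with $z-\tilde z=(x,y)$,
$$\big|G^s(z)-G^s(\tilde z)-\tfrac\gamma2(x-2y)\big|\le\tfrac\gamma4\,\nu(x,y).$$
Take any $T$ such that $\alpha_t\le\min\{1,\gamma\beta_t/16\}$ for all $t\ge T$. At these times the projection is inactive on $U$.

*For $t\ge T$, updating two points of $U$ with the same sample does not decrease their $\nu$-distance.* To see this, put $w=x-2y$, and let $w',y'$ be the values after the update. Then
$$y'=y+\alpha_t(y+w),\qquad w'=\big(1+\tfrac\gamma2\beta_t\big)w-2\alpha_t(y+w)+\beta_t\epsilon,\qquad|\epsilon|\le\tfrac\gamma4\max\{|w|,|y|\}.$$
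If $|y|\ge|w|$, then $y(y+w)\ge0$, so $|y'|\ge|y|$. If $|w|\ge|y|$, then $|w'|\ge(1+\frac\gamma4\beta_t-4\alpha_t)|w|\ge|w|$. This proves the assertion.

Let $E_T$ be the event that $z_t\in U$ for all $t\ge T$ and $z_t\to0$. Fix $t\ge T$ and all samples except $s_t$. At most one value of $s_t$ can produce $E_T$. Otherwise the two trajectories would differ at time $t+1$, have nondecreasing distance afterwards, and both tend to zero.

The samples are independent fair signs, so $\mathbb P(E_T\mid\mathcal F_t)\le\frac12$ for every $t\ge T$. By Lévy's zero–one law, these conditional probabilities converge almost surely to the indicator of $E_T$. Hence $\mathbb P(E_T)=0$. Taking the union over $T$ shows that $z_t$ almost surely does not converge.

Finally, convergence of $\theta_t$ would force convergence of $z_t$. Suppose $\theta_t\to\theta^*$, and set $\omega^*=\Pi\theta^*$. Then $\omega^*=\Pi(\omega^*+\alpha_t(\theta^*-\omega^*))$, so for large $t$,
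$$|\omega_{t+1}-\omega^*|\le(1-\alpha_t)|\omega_t-\omega^*|+\alpha_t|\theta_t-\theta^*|.$$
Since $\sum\alpha_t=\infty$, this gives $\omega_t\to\omega^*$. ∎

### B.2 Proof of Theorem 5.2

Let $\phi(\theta)=\theta/m(\|\theta\|)$. This map is smooth, and it is homogeneous of degree zero outside the unit disc. It is therefore bounded together with its first two derivatives. The score is zero, so (A1) holds.

The occupancy measure is uniform, with $\mathbb E[ss^\top]=I/2$. Hence
$$g(\theta,\omega)=\tfrac12\,D\phi(\theta)^\top(\gamma J^\top-I)\,\phi(\theta).$$
Near the origin $\phi(\theta)=\theta$, so $\langle g,\theta\rangle=-\|\theta\|^2/2$. Thus (A2) holds with $\vartheta\equiv0$.

For $\|\theta\|\ge1$, we have $D\phi=(I-\phi\phi^\top)/\|\theta\|$. Every update in this region is therefore orthogonal to $\theta$, and
$$\|\theta_{t+1}\|^2=\|\theta_t\|^2+\beta_t^2\|G_t\|^2.$$
Since $G_t$ is bounded and $\sum\beta_t^2<\infty$, the iterates are bounded and remain in $\{\|\theta\|\ge1\}$. On that set,
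$$g(\theta,\omega)=\frac{\gamma J^\top\theta}{2\|\theta\|^2}\ne0.$$
As $\omega_t$ is constant, Theorem 4.1(i) shows that $\theta_t$ almost surely does not converge. ∎
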